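# The Price of Heterogeneity in Federated Regret Minimization: Optimal Trade-offs with Communication under Arbitrary Initial States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ agents, each in its own unknown tabular MDP, that must play a common policy in each of $T$ episodes and may communicate $R$ times. The regret bound of Fed-UCBVI (Labbi et al., 2024) for this problem contains a linear term $\varepsilon T$, where $\varepsilon$ measures heterogeneity. We determine how far this term can be reduced when no distribution is assumed on the initial states. Up to logarithms and polynomial factors in the size of one MDP, the minimax regret is $1+\sqrt{T/M}+\varepsilon\sqrt T+\varepsilon T/R$ if the initial states are fixed in advance. It is $1+\sqrt{T/M}+\varepsilon T/\sqrt R$ if they may depend on the past. Thus $\sqrt T$ regret is attainable at every level of heterogeneity, with no polynomial growth in $M$, whereas polylogarithmically many rounds always leave a nearly linear term. The upper bounds come from a new algorithm, Fed-DREW, which runs exponential weights on doubly robust value estimates.

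## 1 INTRODUCTION

**Table 1: Federated regret with heterogeneous agents**

| Source | Initial states | Rounds | Regret | Matching lower bound |
|---|---|---|---|---|
| Fed-UCBVI | any | $\tilde O(M)$ | $1+\sqrt{T/M}+\varepsilon T$ | for $\varepsilon=0$ |
| This work | oblivious | $R$ | $1+\sqrt{T/M}+\varepsilon\sqrt T+\varepsilon T/R$ | yes |
| This work | adaptive | $R$ | $1+\sqrt{T/M}+\varepsilon T/\sqrt R$ | yes |
| This work | anticipating | $R$ | $1+\sqrt{T/M}+\varepsilon T$ | yes |

*Logarithms and polynomial factors in the horizon $H$ and the numbers $S,A$ of states and actions are omitted. Our upper bounds assume $R\ge\tilde\Omega(HSA)$. The three kinds of initial states are defined in Section 3.*

In federated reinforcement learning (FRL), agents in different environments train one shared policy through a server. Labbi et al. (2024) measure success by the *federated regret*, which compares the policies played with the best common policy in hindsight. Their algorithm Fed-UCBVI communicates a number of times logarithmic in $T$ and has regret
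$$\tilde O\big(\sqrt{H^3SAT/M}+H^3S^2A+H\varepsilon T\big),\qquad \varepsilon:=H\varepsilon_{\mathsf p}+\varepsilon_{\mathsf r},$$
where $\varepsilon_{\mathsf p}$ and $\varepsilon_{\mathsf r}$ bound the differences between kernels and between rewards.

The last term cancels the linear speed-up once $\varepsilon\gg1/\sqrt{MT}$. Labbi et al. explain it by showing that the value of one policy can differ by order $H^2\varepsilon_{\mathsf p}$ between two agents. That is not a regret lower bound, since the comparator is also a common policy. They leave the necessary amount of communication open, and they ask for methods that correct for heterogeneity while communicating less.

We show that these questions have a joint answer. The federated regret places no assumption on the initial states, and under heterogeneity the initial states decide whose preferences matter in each episode. They can, for example, encode any pattern of active and idle clients. The best common policy then has to be tracked, and tracking takes communication. Our contributions are the following.

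- We propose Fed-DREW, which reduces $\varepsilon T$ to $\varepsilon T/\sqrt R$ for adaptive initial states and to $\varepsilon\sqrt T+\varepsilon T/R$ for oblivious ones (Theorem 4.2). It keeps the speed-up $\sqrt{T/M}$ and allows arbitrarily different MDPs.
- We prove matching lower bounds for all protocols, including event-triggered ones with unlimited messages (Theorem 5.1). The terms involving $R$ match in $S$ and $A$ as well as in $T,R,\varepsilon$. In particular, no protocol with polylogarithmically many rounds improves the term $\varepsilon T$ by more than logarithms.
- We characterize linear speed-up (Corollary 5.2). For $T\ge M$, it is possible exactly when $\varepsilon\lesssim1/\sqrt M$. It then takes about $1+\varepsilon\sqrt{MT}$ rounds for oblivious initial states and $1+\varepsilon^2MT$ rounds for adaptive ones.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 presents the algorithm and Section 5 the lower bounds. Complete proofs are in the appendices.

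## 2 RELATED WORK

**Reinforcement Learning.** For one agent, UCBVI (Azar et al., 2017) attains the minimax regret. With a fixed initial state, $O(H+\log\log T)$ batches suffice (Zhang et al., 2022). Learning one policy for several MDPs is studied under the name of latent MDPs (Kwon et al., 2021; Zhou et al., 2023). There the environment is drawn from a fixed distribution, and the bounds grow polynomially with the number of environments. Our estimator adapts the doubly robust estimator with marginal density ratios of Kallus and Uehara (2020).

**Federated Reinforcement Learning.** Zheng et al. (2024) and Zhang et al. (2025) obtain linear speed-up for identical agents. Karpov and Zhang (2024) study round–regret trade-offs for identical bandits. Under heterogeneous dynamics, Jin et al. (2022), Labbi et al. (2024) and Liang et al. (2026) compare all agents with one reference model and pay for the discrepancy. Woo et al. (2026) study personalized policies with heterogeneous rewards. We know of no earlier regret bound for a common policy under heterogeneous dynamics and arbitrary initial states that is sublinear in $T$ without growing polynomially in $M$.

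**Online Learning with Few Updates.** With full information and $R$ switches, the rate is $\sqrt T+T/R$ against an oblivious adversary (Kalai and Vempala, 2005; Altschuler and Talwar, 2018; Sherman and Koren, 2021). For convex decision sets it is $T/\sqrt R$ against an adaptive one (Chen et al., 2020). Our lower bounds build on the constructions of Altschuler and Talwar and of Chen et al. They must also handle protocols that change policy freely between rounds.

The corresponding algorithms observe every gain in order to decide when to switch. Our server observes nothing between rounds, and the gains have to be estimated by exploring unknown MDPs. Kanade et al. (2012) study a distributed experts problem with full information. We also use exponential weights with importance sampling (Auer et al., 2002), implicit exploration (Neu, 2015), and randomized distributed counting (Huang et al., 2012).

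## 3 SETTING

### 3.1 Federated Reinforcement Learning

**Policy and Value Functions.** There are $S$ states, $A\ge2$ actions and $H$ steps. We write $x=(h,s,a)$ for a triplet and $D=HSA$ for the number of triplets. Agent $i\in[M]$ has unknown kernels $P^i_x$ and unknown deterministic rewards $r^i(x)\in[0,1]$. Let $\Pi$ be the set of deterministic Markov policies, so that $\log|\Pi|=HS\log A$. The value functions of $\pi$ for agent $i$ are $V^{i,\pi}_h$.

**Learning Protocol.** Episode $t$ has four stages.

1. The initial states $s^i_{t,1}$ are set.
2. A fresh public random variable is drawn. The common policy $\pi_t\in\Pi$ is a function of the public variables so far and of the transcript of past rounds.
3. Each agent plays one independent episode with $\pi_t$.
4. Any agent may call a round, in which arbitrary messages are exchanged.

This is the protocol of Labbi et al. (2024), with shared randomness allowed. The initial states are *oblivious* if they are fixed before the run. They are *adaptive* if they may depend on everything that happened before episode $t$. They are *anticipating* if stages 1 and 2 are swapped, so that they may also depend on $\pi_t$. In all cases they may depend on the MDPs and on the protocol.

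**Federated Regret.** We study the expectation of
$$\mathfrak R(T)=\max_{\pi\in\Pi}\frac1M\sum_{i=1}^M\sum_{t=1}^T\big(V_1^{i,\pi}-V_1^{i,\pi_t}\big)(s^i_{t,1}).$$

**Communication Complexity.** An *$R$-round protocol* never holds more than $R$ rounds. We assume $1\le R\le T$.

### 3.2 Environmental Heterogeneity

**Assumption H.** There are known $\varepsilon_{\mathsf p},\varepsilon_{\mathsf r}\in[0,1]$ such that $\mathrm{TV}(P^i_x,P^j_x)\le\varepsilon_{\mathsf p}$ and $|r^i(x)-r^j(x)|\le\varepsilon_{\mathsf r}$ for all $i,j,x$.

The choice $\varepsilon_{\mathsf p}=\varepsilon_{\mathsf r}=1$ imposes no restriction. Labbi et al. make the stronger assumption
$$P^i=(1-\varepsilon_{\mathsf p})P^{\mathsf c}+\varepsilon_{\mathsf p}P^{\mathsf{ind},i}\tag{1}$$
for a common kernel $P^{\mathsf c}$ and individual kernels $P^{\mathsf{ind},i}$. Our upper bounds use only Assumption H, and our hard instances also satisfy (1). We take $\varepsilon=H\varepsilon_{\mathsf p}+\varepsilon_{\mathsf r}>0$. For identical agents, any sufficiently small positive value can be used.

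## 4 FED-DREW ALGORITHM

In the algorithm and in Appendices A–C, **rewards are divided by $H$**, so values lie in $[0,1]$. Theorems are stated on the original scale. The letters $c,C$ denote absolute constants that may change between lines. The constants $C_0,C_1$ are fixed and large enough, and $c_0$ is fixed and small enough.

Fed-DREW (Federated Doubly Robust Exponential Weights) has an adaptive mode and an oblivious mode. Put $\iota=\log(2DMT)$, $L=C_0S\iota$ and $\rho=18H\varepsilon$. Let $B_R=2T/R$ in adaptive mode and $B_R=C_1\iota^2T\log|\Pi|/R^2$ in oblivious mode. Set
$$B=\Big\lceil\max\Big\{C_0\iota SA\Big(1+\frac1{M\varepsilon^2}\Big),B_R\Big\}\Big\rceil,\quad K=\Big\lceil\sqrt{\frac{T}{B\log|\Pi|}}\Big\rceil,\quad \eta=\frac{c_0}{KB\rho},\quad\lambda=\frac1{SAK}.\tag{2}$$
For a function $F$ on $\Pi$ and a distribution $p$, we write $F(p)=\sum_\pi p(\pi)F(\pi)$.

> **Algorithm 1: Fed-DREW.** Repeat the following *phase* until episode $T$.
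>
> 1. The server broadcasts a pooled model, which defines a repair map $\pi\mapsto\pi^\circ$. It also broadcasts $p(\pi)\propto\exp(\eta\sum_t y_t(\pi))$, where the scores (5) are summed over past episodes.
> 2. Each episode publicly receives one of four equally likely types: *survey*, *probe$+$*, *probe$-$* or *exploit*.
> 3. A label $\sigma_t\in\Pi$ is selected, and all agents play $\pi_t=\sigma_t^\circ$. The label is a fresh draw from $p$ in survey episodes, and in all episodes of adaptive mode. Otherwise the duel described below selects it.
> 4. The phase ends with a round when an alarm is raised, or when it has lasted $B$ episodes (adaptive mode) or $KB$ episodes (oblivious mode).

**Data Collection.** Counts and empirical models use survey episodes only. At the start of a phase, let $N(x)$ be the number of visits to $x$ by all agents. Let $\bar P_x$ and $\bar r(x)$ be the pooled empirical kernel and mean reward, chosen arbitrarily if $N(x)=0$.

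Put $w(x)=\sqrt{L/(N(x)\vee1)}$ and call $x$ *settled* if $w(x)\le\varepsilon/H$. Let $\beta(x)=0$ on settled triplets and $\beta(x)=2w(x)$ on the others. With $\bar V^\pi_{H+1}=0$, define
$$\bar Q^\pi(x)=\min\Big\{\frac{H-h+1}H,\ \bar r(x)+\beta(x)+\bar P_x\bar V^\pi_{h+1}\Big\},\qquad\bar V^\pi_h(s)=\bar Q^\pi(h,s,\pi_h(s)).\tag{3}$$
The same recursion with a maximum over actions defines $\bar V^\star$.

The *repair* $\pi^\circ$ is built backward in $h$. At $(h,s)$ it keeps the action $\pi_h(s)$ if that action is within $12\varepsilon$ of maximizing $\bar Q^{\pi^\circ}(h,s,\cdot)$. Otherwise it takes a maximizer.

**Synchronization.** In a survey episode, each visit to $x$ raises an alarm independently with probability $1/(N(x)\vee1)$.

**Policy Update.** Each agent $i$ computes the following quantities in every episode $t$. We omit both indices. Let $n(x)$ and $\check P_x$ be the agent's own count and empirical kernel before the episode, with $\check P_x$ arbitrary if $n(x)=0$. Put $u(x)=L/(n(x)\vee1)$. The distance between two kernel–reward pairs is $\mathrm{TV}(P,P')+|r-r'|$.

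*Local values.* On unsettled triplets, the local model $(\hat P_x,\hat r(x))$ is the pooled one. On settled triplets, it is any pair within distance $2\varepsilon/H$ of the pooled one that, if $n(x)\ge1$, satisfies
$$\hat r(x)=r^i(x),\qquad \mathrm{KL}(\check P_x\|\hat P_x)\le u(x)/4.$$
If no such pair exists, the pooled one is used. Recursion (3) in the local model gives $\hat Q^\pi$ and $\hat V^\pi$. Along the observed trajectory $x_1,\dots,x_H$, put
$$\delta_h^\pi=\mathbf 1\{x_h\text{ settled}\}\big(r^i(x_h)+\hat V^\pi_{h+1}(s_{h+1})-\hat Q^\pi(x_h)\big).$$

*Local weights.* Let $\check{\mathbb E}_\pi$ and $\check d^\pi(x)$ be the expectation and visit probabilities of $\pi^\circ$ under $\check P$, from the current initial state. Put $\check d^p=\sum_\pi p(\pi)\check d^\pi$ and
$$f=\min\Big\{1,\sum_hu(x_h)\Big\},\quad U(\pi)=4\check{\mathbb E}_\pi f,\quad\omega^\pi(x)=\frac{\check d^\pi(x)}{\check d^p(x)+U(p)+\lambda},\quad W(\pi)=\sum_x\omega^\pi(x).$$

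*Scores.* The correction and the bonus of label $\pi$ are
$$Y(\pi)=4\cdot\mathbf 1\{\text{survey}\}\sum_h\omega^\pi(x_h)\delta_h^{\pi^\circ},\qquad b(\pi)=\min\{12\varepsilon,\,4HU(\pi)+3U(p)W(\pi)\}+5\varepsilon\lambda W(\pi).\tag{4}$$
With the indices restored, its score is
$$y_t(\pi)=\frac1M\sum_i\Big[\big(\hat V_{t,1}^{i,\pi^\circ}-\bar V_1^\star\big)(s^i_{t,1})+Y^i_t(\pi)+b^i_t(\pi)\Big].\tag{5}$$
The server collects the scores at the end of the phase.

**The Duel (oblivious mode).** At the start of a phase, draw $\sigma^+,\sigma^-\sim p$ and $\phi\sim\mathrm{Unif}[-K,K]$ independently. A probe$\pm$ episode uses the label $\sigma^\pm$ and defines
$$\hat\Gamma_t=\pm\frac4M\sum_i\Big[\big(\hat V_{t,1}^{i,\pi_t}-\bar V_1^\star\big)(s^i_{t,1})+\sum_h\delta_{t,h}^{i,\pi_t}\Big].$$
In other episodes $\hat\Gamma_t=0$. Cut the phase into at most $K$ blocks of $B$ episodes, the last possibly shorter. Let $\zeta_j$ be the sum of $\hat\Gamma_t/(3B\rho)$ over block $j$. Put $Z_0=0$ and $Z_j=Z_{j-1}+\mathrm{clip}_{[-1,1]}(\zeta_j)$. Exploit episodes of block $j+1$ use $\sigma^+$ if $Z_j>\phi$, and $\sigma^-$ otherwise. Their data are discarded.

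The agents need only the sign of $Z_j-\phi$. Once $Z_j$ is known, that sign cannot change before index $j+\lceil|Z_j-\phi|\rceil$. The agents therefore stay silent until the end of that block, and then hold a *check round* that updates $Z$ and nothing else.

**Communication Complexity.**

**Lemma 4.1.** *If $R\ge C_1HSA\iota^2$, each mode, run with initial states of the corresponding kind, uses at most $R$ rounds with probability at least $1-2/T$.*

*Sketch of the proof.* A triplet raises $O(1)$ alarms on average per doubling of its count, whatever $M$ is. Since $\phi$ is uniform and independent of $Z$, a phase contains $O(\log(1+K))$ check rounds on average. Appendix C gives the details. $\square$

If the algorithm would exceed its budget, the agents instead play a fixed policy from then on. This makes it an $R$-round protocol.

**Computational and Space Complexity.** Fed-DREW enumerates $\Pi$, so its running time is exponential in $HS$. Finding the best common policy is NP-hard even for known MDPs (Steimle et al., 2021). We count rounds and make no attempt to shorten the messages.

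**Regret Bound.**

**Theorem 4.2.** *Suppose Assumption H holds and $R\ge C_1HSA\iota^2$. Then Fed-DREW, in the corresponding mode, satisfies*
$$\mathbb E\,\mathfrak R(T)=\tilde O\Big(\sqrt{\frac{H^5S^2AT}M}+\varepsilon\sqrt{H^5S^2AT}+H^3S^3A^2\Big)+\begin{cases}\tilde O\big(\varepsilon T\sqrt{H^5S/R}\big)&\text{for adaptive initial states,}\\[2pt] \tilde O\big(\varepsilon T\,H^3S/R\big)&\text{for oblivious initial states.}\end{cases}$$

*Sketch of the proof.* The complete argument is in Appendix B.

**Step 1: Shrinking the range.** For every agent and initial state, the optimistic value of $\pi^\circ$ is at least the true value of $\pi$. It is also within $\rho$ of the known baseline $\bar V^\star$. What remains is an online problem with gains of size $\rho$.

**Step 2: Averaging over agents.** After $n$ visits, a local model has error of order $n^{-1/2}$. These errors need not cancel across agents, because the initial states can select agents whose errors have the same sign. The bias of (5) is instead a product of two such errors, and it sums to a logarithm. The remaining sampling noise is fresh and averages over the $M$ agents.

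**Step 3: Paying for stale weights.** Freezing $p$ during a phase costs about $\eta$ times the variance, under $p$, of the phase's total gain. In adaptive mode we bound this cost directly. In oblivious mode the duel earns it back, which allows phases that are $K$ times longer. $\square$

## 5 LOWER BOUNDS

**Theorem 5.1.** *Let $S,H\ge3$, $M\ge2$, $T\ge S$ and $\bar\varepsilon=\min\{1,\varepsilon\}$. There are MDPs satisfying Assumption H and (1) such that every $R$-round protocol, even one that knows these MDPs, has*
$$\mathbb E\,\mathfrak R(T)\ge cH\bar\varepsilon\cdot\begin{cases}\sqrt{ST}+T\min\{1,S/R\}&\text{for some oblivious initial states,}\\ T\min\{1,\sqrt{S/R}\}&\text{for some adaptive initial states,}\\ T&\text{for some anticipating initial states.}\end{cases}$$

*Sketch of the proof.* Two groups of agents prefer opposite first actions, and the initial states decide which group is active. This gives $S-1$ binary prediction games. During a block of episodes without a round, the common policy cannot react to that decision. Appendix D turns this observation into the three bounds. $\square$

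Write $\asymp$ for equality up to factors polynomial in $S,A,H$ and $\log(MT)$.

**Corollary 5.2.** *Let $S,H\ge3$, $M\ge2$ and $C_1HSA\iota^2\le R\le T$. Under Assumption H, with or without (1), the minimax expected regret of $R$-round protocols is*
$$\asymp\ 1+\sqrt{T/M}+\begin{cases}\varepsilon\sqrt T+\varepsilon T/R&\text{(oblivious),}\\ \varepsilon T/\sqrt R&\text{(adaptive),}\\ \varepsilon T&\text{(anticipating).}\end{cases}$$

For a protocol whose policy is determined by the past, such as Fed-UCBVI, adaptive and anticipating initial states coincide. Sublinear regret against adaptive initial states therefore requires randomization as well as communication.

## 6 CONCLUSION

We determined the minimax federated regret under arbitrary initial states as a function of the number of episodes, the number of agents, the heterogeneity and the number of rounds. Unless the initial states can anticipate the policy, communication removes the linear heterogeneity term, at the rates in Corollary 5.2.

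The polynomial factors in $S,A,H$ are not all sharp. In particular, for identical agents the leading term of Fed-UCBVI is smaller than ours by $H\sqrt S$. Closing these gaps, shortening the messages and adapting to an unknown $\varepsilon$ are left open.

# Supplementary Materials

## A CONCENTRATION EVENTS

We analyze the algorithm without the cap on rounds. By Lemma 4.1, the cap changes the normalized expected regret by $O(1)$. We write $p_t$ for the distribution in force in episode $t$. The symbol $\mathbb E_t$ denotes expectation given the past, the initial states of episode $t$ and the duel variables of its phase. We often use $e^z\le1+z+z^2$ for $z\le1$.

**Lemma A.1.** *With probability at least $1-1/T$, the following hold at all times and for all $i,x$.*

1. *The distance between $(\bar P_x,\bar r(x))$ and $(P^i_x,r^i(x))$ is at most $w(x)+\varepsilon/H$.*
2. *If $n^i(x)\ge1$, then $\mathrm{KL}(\check P^i_x\|P^i_x)\le u^i(x)/4$.*

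*Proof.* The first claim is trivial if $N(x)=0$, since then $w(x)\ge2$. Otherwise, order the survey visits to $x$ by episode and agent, and let $i_j$ be the agent making the $j$-th visit. Given all that precedes it, its next state has law $P^{i_j}_x$.

For a fixed set $F$ of states and a fixed $N$, the Azuma–Hoeffding inequality gives
$$\Big|\bar P_x(F)-\frac1N\sum_{j\le N}P_x^{i_j}(F)\Big|\le\sqrt{L/N}$$
except with probability $2e^{-2L}$. Take a union bound over the at most $2^SDMT$ choices of $(F,x,N)$. By Assumption H, every average of the agents' models is within distance $\varepsilon_{\mathsf p}+\varepsilon_{\mathsf r}/H=\varepsilon/H$ of each of them. This proves the first claim.

For $n$ i.i.d. samples on $S$ points, the method of types gives $\mathbb P(n\,\mathrm{KL}(\check P\|P)>L/4)\le(n+1)^Se^{-L/4}$. A union bound over $(i,x,n)$ proves the second claim. $\square$

We stop the run as soon as one of these inequalities fails. This is a stopping time determined by the survey data, and the omitted episodes contribute at most $1$ to the expected regret. **In Lemma A.2 and Appendix B, all sums refer to the stopped run.**

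Fix an agent and an episode. Let $\mathbb E_\pi$ and $d^\pi$ be the analogues of $\check{\mathbb E}_\pi$ and $\check d^\pi$ under the true kernel $P^i$, and put $d^p=\sum_\pi p(\pi)d^\pi$.

**Lemma A.2.** *For every step $h$ and label $\pi$,*
$$\sum_{s,a}\Big(\sqrt{d^\pi(h,s,a)}-\sqrt{\check d^\pi(h,s,a)}\Big)^2\le U(\pi).$$
*The same holds with $p$ in place of $\pi$. Moreover, $\mathbb E\sum_tU^i_t(p_t)\le CDL\iota$ for every $i$.*

*Proof.* Write $\mathsf H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. Recall that $\mathsf H^2\le\mathrm{KL}$ and $\mathsf H^2\le2\,\mathrm{TV}$. Let $\mathbb P$ and $\check{\mathbb P}$ be the true and empirical trajectory laws of $\pi^\circ$, and put $m=\check{\mathbb E}_\pi f$.

Let $\tau$ be the first step at which $\sum_{h\le\tau}u(x_h)\ge1$, with $\tau=H+1$ if there is none. Triplets met before $\tau$ have $n(x)\ge1$. Let $\mathbb P'$ use $\check P$ at steps $h<\tau$ and $P^i$ from step $\tau$ on. The chain rule and Lemma A.1 give $\mathrm{KL}(\mathbb P'\|\mathbb P)\le m/4$. Also $\mathrm{TV}(\check{\mathbb P},\mathbb P')\le\check{\mathbb P}(\tau\le H)\le m$. Therefore
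$$\mathsf H(\check{\mathbb P},\mathbb P)\le(\sqrt2+1/2)\sqrt m\le\sqrt{U(\pi)}.$$
Data processing gives the claim for $\pi$, and joint convexity of $\mathsf H^2$ gives it for $p$.

The variable $f\in[0,1]$ is determined by the trajectory up to step $\tau$, so its mean under $\mathbb P'$ is $m$. The triangle inequality in $\ell_2$ yields
$$\sqrt m\le\sqrt{\mathbb E_\pi f}+\mathsf H(\mathbb P',\mathbb P)\le\sqrt{\mathbb E_\pi f}+\sqrt m/2.$$
Thus $U(\pi)\le16\,\mathbb E_\pi f$. An episode is a survey with probability $1/4$. Over survey episodes, the realized values of $f$ sum to at most $\sum_x\sum_{n=0}^{T-1}L/(n\vee1)\le CDL\iota$. $\square$

**Lemma A.3.** *The number of episodes with an alarm is at most $CD\iota$, both in expectation and with probability at least $1-1/T$.*

*Proof.* Attach an independent uniform variable $\nu_{x,j}\in[0,1]$ to the $j$-th survey visit to $x$. Let that visit raise an alarm when $\nu_{x,j}\le1/(N(x)\vee1)$.

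If an alarm has $j>2N(x)$, then $N(x)$ more than doubles at the ensuing round. This happens in at most $1+\log_2(MT)$ episodes per triplet. Every other alarm has $\nu_{x,j}\le2/j$. The number of pairs $(x,j)$ with $j\le MT$ and $\nu_{x,j}\le2/j$ is a sum of independent indicators with mean at most $2D(1+\log(MT))$. A Chernoff bound finishes the proof. $\square$

## B REGRET ANALYSIS

### B.1 Optimism

Fix an agent and an episode, and define the Bellman residual
$$e^\pi(x)=r^i(x)+P^i_x\hat V^\pi_{h+1}-\hat Q^\pi(x)\in[-1,1].$$
On an unsettled triplet, the pooled model is within distance $\beta(x)$ of the truth. Since $r^i(x)+P^i_x\hat V^\pi_{h+1}\le(H-h+1)/H$, we get
$$-\min\{1,4w(x)\}\le e^\pi(x)\le0\qquad(x\text{ unsettled}).\tag{6}$$
On a settled triplet, the truth satisfies the constraints defining the local model, so they are feasible. The minimum in (3) is inactive there. The triangle inequality and Pinsker's inequality give
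$$|e^\pi(x)|\le\min\{4\varepsilon/H,\ 1,\ \sqrt{u(x)}\}\qquad(x\text{ settled}).\tag{7}$$

Let $\tilde Q^\pi,\tilde V^\pi$ be the value functions of $\pi$ under $P^i$ for the reward $r^i-e^\pi\mathbf 1\{\text{unsettled}\}$. By (6), this reward is at least $r^i$. The functions $\hat Q^\pi,\hat V^\pi$ are those of $\pi$ under $P^i$ for the reward $r^i-e^\pi$. Hence $\tilde Q^\pi-\hat Q^\pi$ is the expected sum of $e^\pi$ over settled triplets. In particular,
$$\big(\tilde V_1^{\pi^\circ}-\hat V_1^{\pi^\circ}\big)(s_1)=\sum_{x\text{ settled}}d^\pi(x)e^{\pi^\circ}(x).\tag{8}$$

**Lemma B.1.** *For every $\pi\in\Pi$, we have $\tilde V_1^{\pi^\circ}\ge V_1^{i,\pi}$ and $|\tilde V_1^{\pi^\circ}-\bar V_1^\star|\le\rho$ at every state.*

*Proof.* The local and pooled models are within distance $2\varepsilon/H$ at each triplet, so $|\hat Q^{\pi^\circ}-\bar Q^{\pi^\circ}|\le2\varepsilon$. By (7), $|\tilde Q^{\pi^\circ}-\hat Q^{\pi^\circ}|\le4\varepsilon$. Thus
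$$|\tilde Q^{\pi^\circ}-\bar Q^{\pi^\circ}|\le6\varepsilon.\tag{9}$$
The repair loses at most $12\varepsilon$ per step relative to maximizing, so $0\le\bar V^\star_1-\bar V_1^{\pi^\circ}\le12H\varepsilon$. With (9), this proves the second claim.

For the first, suppose $\tilde V^{\pi^\circ}_{h+1}\ge V^{i,\pi}_{h+1}$. Then $\tilde Q^{\pi^\circ}(h,s,\pi_h(s))\ge V_h^{i,\pi}(s)$. If the repair changes the action at $(h,s)$, it raises $\bar Q^{\pi^\circ}$ by more than $12\varepsilon$. By (9) it does not lower $\tilde Q^{\pi^\circ}$. Backward induction concludes. $\square$

Define the gain and the overestimate of a label by
$$G_t(\pi)=\frac1M\sum_i\big(\tilde V_{t,1}^{i,\pi^\circ}-\bar V_1^\star\big)(s^i_{t,1})\in[-\rho,\rho],\qquad O_t(\pi)=\frac1M\sum_i\big(\tilde V_{t,1}^{i,\pi^\circ}-V_1^{i,\pi^\circ}\big)(s^i_{t,1})\ge0.$$
By Lemma B.1, the normalized regret of the stopped run is at most
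$$\max_\pi\sum_tG_t(\pi)-\sum_tG_t(\sigma_t)+\sum_tO_t(\sigma_t).\tag{10}$$

**Lemma B.2.** $\mathbb E\sum_tO_t(p_t)\le C\big(HD\iota+\sqrt{HLD\iota T/M}\big)$.

*Proof.* Put $q_t=\min\{1,\sum_{i,h}1/(N(x^i_{t,h})\vee1)\}$ in survey episodes, and $q_t=0$ otherwise. Given the trajectories, an alarm has probability at least $1-e^{-q_t}\ge q_t/2$. Lemma A.3 gives $\mathbb E\sum_tq_t\le CD\iota$.

In a survey episode,
$$\frac1M\sum_{i,h}\min\{1,4w(x^i_{t,h})\}\le Hq_t+4\sqrt{HLq_t/M}.$$
This is trivial if $q_t=1$ and follows from Cauchy–Schwarz otherwise. By (6), $O_t(p_t)\le4\,\mathbb E_t[Hq_t+4\sqrt{HLq_t/M}]$. Sum over $t$ and apply Cauchy–Schwarz again. $\square$

### B.2 Bias and Noise of the Scores

For each agent, $W(p)\le D$ and $\lambda W(\pi)\le\sum_x\check d^\pi(x)=H$. Consequently,
$$0\le b(\pi)\le\rho,\qquad b(p)\le7DU(p)+\rho/K.\tag{11}$$
Lemma A.2 gives $d^p(x)\le2\check d^p(x)+2U(p)$, and hence
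$$d^p(x)\omega^\pi(x)\le2\check d^\pi(x),\qquad\sum_xd^p(x)\omega^\pi(x)^2\le2W(\pi).\tag{12}$$

**Lemma B.3.** *For every agent, episode and label,*
$$\big|\hat V_1^{\pi^\circ}(s_1)+\mathbb E_tY(\pi)-\tilde V_1^{\pi^\circ}(s_1)\big|\le b(\pi)-\varepsilon\lambda W(\pi).$$

*Proof.* Write $e=e^{\pi^\circ}$, and let all sums run over settled triplets. By (8), the quantity inside the absolute value is
$$\sum_x(d^p\omega^\pi-d^\pi)e=\underbrace{\sum_x\omega^\pi\big(d^p-\check d^p-U(p)-\lambda\big)e}_{\mathbf{(I)}}+\underbrace{\sum_x(\check d^\pi-d^\pi)e}_{\mathbf{(II)}}.$$
By (7) and (12), the left side is at most $3H\cdot4\varepsilon/H=12\varepsilon$ in absolute value. Also by (7), $\sum_x\check d^\pi e^2\le H\check{\mathbb E}_\pi f\le HU(\pi)$.

*Term (I).* Lemma A.2 gives $|d^p-\check d^p|\le2\sqrt{\check d^pU(p)}+U(p)$. We use $2\sqrt{\check d^pU(p)}\,|e|\le\check d^pe^2+U(p)$ and $\omega^\pi\check d^p\le\check d^\pi$ to obtain
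$$|\mathbf{(I)}|\le HU(\pi)+\big(3U(p)+4\varepsilon\lambda\big)W(\pi).$$

*Term (II).* Put $a_x=|\sqrt{d^\pi(x)}-\sqrt{\check d^\pi(x)}|$, so that $\sum_xa_x^2\le HU(\pi)$. Then
$$|\mathbf{(II)}|\le\sum_x\big(2a_x\sqrt{\check d^\pi}+a_x^2\big)|e|\le\sum_x\check d^\pi e^2+2\sum_xa_x^2\le3HU(\pi).$$

The bias is therefore at most $\min\{12\varepsilon,4HU(\pi)+3U(p)W(\pi)\}+4\varepsilon\lambda W(\pi)$. $\square$

Let $b_t$ and $v_t$ be the averages over agents of $b^i_t$ and $\varepsilon\lambda W^i_t$. Put $\xi_t=\frac1M\sum_i(Y^i_t-\mathbb E_tY^i_t)$. Lemma B.3 gives, for every label,
$$G_t+v_t+\xi_t\ \le\ y_t\ \le\ G_t+2b_t-v_t+\xi_t.\tag{13}$$

**Lemma B.4.** $\mathbb E_t\exp(\pm2\eta\xi_t(\pi))\le\exp(2\eta v_t(\pi))$ *for every $\pi$.*

*Proof.* We omit $t$ and $\pi$. The choices (2) imply
$$\eta\big(\varepsilon+H/\sqrt M\big)\le c_0\lambda,\qquad\eta\big(\varepsilon^2+H/M\big)\le c_0\varepsilon\lambda.\tag{14}$$
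Let $\mathbb E'$ condition additionally on the type and label of the episode. Put
$$\bar Y^i=\mathbb E'Y^i,\qquad\bar\xi=\mathbb E'\xi,\qquad\Sigma=M^{-2}\sum_i\mathbb E'(Y^i)^2.$$
Since $\omega^\pi\le1/\lambda$ and $|\delta_h|\le1$, and by (7),
$$|Y^i|\le4H/\lambda,\qquad|\bar Y^i|\le16\varepsilon/\lambda,\qquad\Sigma\le16H^2/(\lambda^2M).$$
Cauchy–Schwarz, (7) and (12) give
$$\mathbb E_t(Y^i)^2\le8HW^i,\qquad\mathbb E_t(\bar Y^i)^2\le128\varepsilon^2W^i.$$

Let $\theta=\pm2\eta$. By (14) with $c_0$ small, each of $|\theta(Y^i-\bar Y^i)|/M$, $|\theta\bar\xi|$ and $\theta^2\Sigma$ is at most $1/2$. The agents are independent under $\mathbb E'$, so $\mathbb E'e^{\theta\xi}\le\exp(\theta\bar\xi+\theta^2\Sigma)$. Since $\mathbb E_t\bar\xi=0$,
$$\mathbb E_te^{\theta\xi}\le1+2\theta^2\mathbb E_t\bar\xi^2+3\theta^2\mathbb E_t\Sigma\le1+C\eta^2\Big(\varepsilon^2+\frac HM\Big)\frac1M\sum_iW^i.$$
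By (14), this is at most $1+Cc_0\eta v\le e^{2\eta v}$. $\square$

### B.3 Regret Decomposition

For a set $I$ of episodes, write $G_I=\sum_{t\in I}G_t$, and likewise for the other sequences. In sums over phases $I$, the symbol $p$ denotes the distribution of that phase.

**Lemma B.5.** *In both modes,*
$$\mathbb E\Big[\max_\pi\sum_tG_t(\pi)-\sum_tG_t(p_t)\Big]\le\frac{3\log|\Pi|}{2\eta}+4\eta\,\mathbb E\sum_I\mathrm{Var}_p(G_I)+\frac{4\rho T}K+CD^2L\iota.$$

*Proof.* By Lemma B.4, the processes $\exp(2\eta\sum_t(\pm\xi_t(\pi)-v_t(\pi)))$ are supermartingales. Summing those with the minus sign over $\pi$ and applying Jensen's inequality gives
$$\mathbb E\max_\pi\sum_t\big(-\xi_t(\pi)-v_t(\pi)\big)\le\frac{\log|\Pi|}{2\eta}.$$
By the left inequality in (13), it remains to bound $\mathbb E\max_\pi\sum_ty_t(\pi)$. Telescoping the normalizers of the exponential weights gives
$$\max_\pi\sum_ty_t(\pi)\le\frac{\log|\Pi|}\eta+\sum_I\frac1\eta\log\mathbb E_{\pi\sim p}e^{\eta y_I}.$$
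By the right inequality in (13) and Hölder's inequality, the term of phase $I$ is at most
$$\frac1{4\eta}\log\mathbb E_{\pi\sim p}e^{4\eta G_I}+\frac1{4\eta}\log\mathbb E_{\pi\sim p}e^{8\eta b_I}+\frac1{2\eta}\log\mathbb E_{\pi\sim p}e^{2\eta(\xi_I-v_I)}.$$
We have $8\eta\rho|I|\le8c_0\le1$. Hence the first term is at most $G_I(p)+4\eta\mathrm{Var}_p(G_I)$, and the second is at most $4b_I(p)$. The third has nonpositive expectation, by Jensen's inequality and optional stopping at the end of the phase. Finally, (11) and Lemma A.2 give $\mathbb E\sum_tb_t(p_t)\le\rho T/K+CD^2L\iota$. $\square$

### B.4 Gain of the Duel

With oblivious initial states, the construction has two independence properties.

- **(P1)** The survey data, the phases, and the functions $p_t,G_t,O_t$ are generated without using the duel variables. Conditionally on all of them, $\sigma^+$ and $\sigma^-$ are independent draws from the $p$ of their phase.
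- **(P2)** The thresholds $\phi$ affect only exploit episodes and the times of check rounds. They are therefore independent of the objects in (P1), the types, the pairs $\sigma^\pm$ and the sequences $Z$.

**Lemma B.6.** *In oblivious mode with oblivious initial states,*
$$\mathbb E\sum_t\big(G_t(\sigma_t)-G_t(p_t)\big)\ge\frac1{48KB\rho}\,\mathbb E\sum_I\mathrm{Var}_p(G_I)-\frac{C\rho T}K.$$

*Proof.* Put $\Gamma_t=G_t(\sigma^+)-G_t(\sigma^-)\in[-2\rho,2\rho]$. By (8), $\mathbb E_t\hat\Gamma_t=\Gamma_t$. Apply Hoeffding's lemma first to the agents given the type, and then to the type. It shows that $\hat\Gamma_t-\Gamma_t$ is conditionally sub-Gaussian with variance proxy
$$\varsigma^2=16\big(\rho^2+H^2/M\big)\le16\rho^2B/(C_0\iota).$$
Thus $|\zeta_j|$ is at most $2/3$ plus the absolute value of a sub-Gaussian variable with proxy $2/(C_0\iota)$. For $C_0$ large, each block has $\mathbb E(|\zeta_j|-1)_+\le1/T$. There are at most $T$ blocks, so the total amount clipped during the run has expectation at most $1$.

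Let $j(t)$ be the index of the block containing $t$ within its phase. By (P1), $\frac12(G_t(\sigma^+)+G_t(\sigma^-))$ has the same expectation as $G_t(p_t)$. For $|z|\le K$, we have $\mathbb E_\phi\,\mathrm{sign}(z-\phi)=z/K$. Exploit episodes have probability $1/4$, so (P2) gives
$$\mathbb E\sum_t\big(G_t(\sigma_t)-G_t(p_t)\big)=\frac1{8K}\,\mathbb E\sum_tZ_{j(t)-1}\Gamma_t.$$

Replacing $Z_j$ by $\zeta_1+\dots+\zeta_j$ changes the right side by at most $\rho T/K$. We may then replace $\Gamma_t$ by $\hat\Gamma_t$, because its coefficient is determined before episode $t$. By the identity $2\sum_{k<j}\zeta_k\zeta_j=(\sum_j\zeta_j)^2-\sum_j\zeta_j^2$, the resulting expression equals
$$\frac1{48KB\rho}\,\mathbb E\Big[\sum_{\text{phases }I}\hat\Gamma_I^2-\sum_{\text{blocks }J}\hat\Gamma_J^2\Big].$$

Phases and blocks begin and end at stopping times. Orthogonality of martingale differences therefore gives
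$$\mathbb E\sum_I\hat\Gamma_I^2\ge\frac12\mathbb E\sum_I\Gamma_I^2-\varsigma^2T,\qquad\mathbb E\sum_J\hat\Gamma_J^2\le8\rho^2BT+2\varsigma^2T.$$
By (P1), $\mathbb E\sum_I\Gamma_I^2=2\,\mathbb E\sum_I\mathrm{Var}_p(G_I)$. Since $\varsigma^2\le\rho^2B$, the lemma follows. $\square$

### B.5 Proof of Theorem 4.2

In adaptive mode, $\sigma_t$ is a fresh draw from $p_t$ and phases have length at most $B$. The variance term of Lemma B.5 is then at most $4\eta\rho^2BT\le\rho T/K$. In oblivious mode, take $c_0\le1/192$, so that $4\eta\le1/(48KB\rho)$. Lemma B.6 then cancels the variance term. In both modes,
$$\mathbb E\Big[\max_\pi\sum_tG_t(\pi)-\sum_tG_t(\sigma_t)\Big]\le C\rho\Big(KB\log|\Pi|+\frac TK\Big)+CD^2L\iota.$$
If $B\log|\Pi|\le T$, the first term on the right is at most $C\rho\sqrt{BT\log|\Pi|}$. Otherwise the left side is at most $2\rho T\le2\rho\sqrt{BT\log|\Pi|}$, because $|G_t|\le\rho$.

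Next, $\mathbb E\,O_t(\sigma_t)\le2\,\mathbb E\,O_t(p_t)$. This is clear for fresh draws. For labels selected by the duel, it follows from $O_t(\sigma_t)\le O_t(\sigma^+)+O_t(\sigma^-)$ and (P1).

Insert these bounds and Lemma B.2 into (10), and multiply by $H$:
$$\mathbb E\,\mathfrak R(T)\le CH\Big(\rho\sqrt{BT\log|\Pi|}+\sqrt{HLD\iota T/M}+D^2L\iota\Big).$$
Substituting $\rho=18H\varepsilon$, $\log|\Pi|=HS\log A$ and the value of $B$ from (2) gives the theorem. $\square$

## C COMMUNICATION COMPLEXITY

*Proof of Lemma 4.1.* By Lemma A.3, with probability at least $1-1/T$ at most $CD\iota$ phases end with an alarm. In adaptive mode, the number of rounds is then at most $T/B+CD\iota\le R/2+CD\iota<R$.

In oblivious mode, there are then at most $T/(KB)+CD\iota$ phases. Condition on all phases and on the sequences $Z$. By (P2), the thresholds remain independent and uniform.

Suppose $Z_j$ has just become known, and put $m=|Z_j-\phi|$, which is positive almost surely. For $j\le k<j+\lceil m\rceil$ we have $|Z_k-\phi|\le2m$. If the next check round takes place, then
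$$\sum_{k=j}^{j+\lceil m\rceil-1}\frac1{1+|Z_k-\phi|}\ge\frac{\lceil m\rceil}{1+2m}\ge\frac13.$$
These ranges of $k$ are disjoint. The number of check rounds in a phase is thus at most $3\sum_k(1+|Z_k-\phi|)^{-1}$, a sum of at most $K$ terms. Each term has mean at most $\log(1+K)/K$.

The numbers of check rounds in the different phases are therefore conditionally independent, lie in $[0,K]$, and have means at most $3\log(1+K)\le C\iota$. By a Chernoff bound, except with a further probability $1/T$, the total number of rounds is at most
$$C\iota\Big(\frac T{KB}+D\iota+K\Big)\le C\iota\Big(\sqrt{\frac{T\log|\Pi|}B}+D\iota\Big)\le\frac{CR}{\sqrt{C_1}}+CD\iota^2<R$$
for $C_1$ large. In both modes the inequality is strict, so the cap can be implemented by switching to the fixed policy after the $R$-th round. $\square$

## D LOWER BOUNDS

Rewards are on their original scale in this appendix.

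### D.1 The Instance

One state is an absorbing sink with zero reward. At step 1, the other $n=S-1$ states are *decision states* with zero reward. From a decision state, action 1 leads to a state $s_+$ and every other action leads to a state $s_-$. Actions have no effect after step 1, and states unused at those steps behave like the sink.

Take disjoint groups $I_+,I_-$ of $\lfloor M/2\rfloor$ agents. A leftover agent copies the MDP of $I_+$ and always starts in the sink. At steps $h\ge2$, an agent of $I_\pm$ behaves as follows.

- In $s_\pm$, it earns $1$ and stays.
- In $s_\mp$, it earns $1-\varepsilon_{\mathsf r}$, falls into the sink with probability $\varepsilon_{\mathsf p}$, and otherwise stays.

Assumption H and (1) hold, with a common kernel that always stays in $s_+$ and $s_-$. This leaking chain is the one used by Labbi et al. (2024), following Ross and Bagnell (2010). Each agent prefers its own state by
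$$\Delta=\sum_{k=0}^{H-2}\big[1-(1-\varepsilon_{\mathsf r})(1-\varepsilon_{\mathsf p})^k\big]\ge\sum_{k=0}^{H-2}\max\Big\{\varepsilon_{\mathsf r},\frac{\min\{1,k\varepsilon_{\mathsf p}\}}2\Big\}\ge cH\bar\varepsilon.$$

We play $n$ consecutive games, one per decision state. Each has $J$ blocks of $\ell=\lfloor T/(nJ)\rfloor$ episodes, where $J$ is chosen below with $nJ\le T$. In any remaining episodes, all agents start in the sink.

In episode $t$ of a game, the adversary chooses $g_t\in\{-1,0,1\}$. If $g_t=\pm1$, the group $I_\pm$ starts in the game's decision state. All other agents start in the sink. Let $\alpha_t=1$ if $\pi_t$ takes action 1 in that state, and $\alpha_t=-1$ otherwise. The comparator chooses its action separately for each game, so
$$\mathfrak R(T)=\frac{\lfloor M/2\rfloor\Delta}{2M}\,\mathcal G\ \text{ with }\ \frac{\lfloor M/2\rfloor\Delta}{2M}\ge\frac\Delta6,\qquad\mathcal G=\sum_{\text{games}}\Big(\Big|\sum_tg_t\Big|-\sum_tg_t\alpha_t\Big).\tag{15}$$

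For each block, let $\alpha'_t$ be the actions that the protocol would choose if no round were held after any episode of the block. We call them the *silent continuation*. They depend only on the transcript before the block and on public variables. They equal $\alpha_t$ throughout the block unless it contains a round.

### D.2 Proof of Theorem 5.1

By (15), it suffices to bound $\mathbb E\mathcal G$ from below.

**Anticipating initial states.** Use a single game of length $T$ and take $g_t=-\alpha_t$. Then $\mathcal G\ge T$.

**Oblivious initial states.** Let $g_t$ be constant on each block, with independent uniform signs across blocks. Khintchine's inequality gives $\mathbb E|\sum_tg_t|\ge\ell\sqrt J/2$ in each game.

First take $J=\lfloor T/n\rfloor$, so that $\ell=1$. Then $g_t$ is independent of $\alpha_t$, and
$$\mathbb E\mathcal G\ge n\sqrt J/2\ge c\sqrt{nT}.\tag{16}$$

Next take $J=\lceil(8R/n)^2\rceil$, and suppose $nJ\le T$. The sign of a block is independent of its silent continuation. The expected sum of $g_t\alpha_t$ over a block is therefore at most $2\ell$ times the probability that it contains a round. Hence
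$$\mathbb E\mathcal G\ge\ell\big(n\sqrt J/2-2R\big)\ge\ell n\sqrt J/4\ge T/(8\sqrt J).$$
If $nJ>T$, then (16) already gives $cT/\sqrt J$. In either case we obtain $cT\min\{1,S/R\}$. Some deterministic sign sequence attains the larger of this bound and (16), and hence half their sum.

**Adaptive initial states.** Take $J=\max\{4,\lceil16R/n\rceil\}$. We show that $\mathbb E\mathcal G\ge cT/\sqrt J$. If $nJ>T$ this follows from (16), so assume $nJ\le T$. Put $\Lambda=\ell\sqrt J$ and $a=\ell^2/(8\Lambda)$.

Let $m_t$ be the conditional mean of $\alpha_t$ given the past, which the adversary knows. Let $m'_t$ be the corresponding mean for the silent continuation. Since $g_t$ will be determined by the past, $\mathbb E g_t\alpha_t=\mathbb E g_tm_t$. Within a game, let $X$ be the running sum of $g_t$ and put
$$\Phi=\frac{X^2}{2\Lambda}-\sum_tg_tm_t.$$

If $|X|\ge\Lambda$ at the start of a block, the adversary plays $0$ for the rest of the game. Otherwise the block is *active*. With $X$ taken at its start, put $z_t=X/\Lambda-m_t$ and $z'_t=X/\Lambda-m'_t$. The increase of $\Phi$ over the block is
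$$\delta\Phi=\sum_tz_tg_t+\frac{(\sum_tg_t)^2}{2\Lambda}.$$

Let $\chi$ indicate that the block contains a round, and let $E=\{\sum_t|z'_t|>a\}$. The conditional probability of $E$ at the start of the block does not depend on the adversary's moves inside it. The adversary distinguishes two cases.

1. If this probability is at least $1/2$, it plays $g_t=\mathrm{sign}(z_t)$. Then $\delta\Phi\ge\sum_t|z_t|$, so $\delta\Phi+4a\chi\ge a\mathbf 1_E$.
2. Otherwise, it plays $g_t=1$ as long as the sum of $|z_{t'}|$ over the block's episodes $t'\le t$ is at most $a$, and plays $0$ afterward. Then $\sum_tz_tg_t\ge-a$. If $E$ fails and $\chi=0$, it plays $1$ throughout, and the quadratic term equals $4a$. So $\delta\Phi+4a\chi\ge-a+4a\mathbf 1_{E^c}$.

In both cases, $\delta\Phi+4a\chi$ has conditional expectation at least $a/2$.

At the end of a game, $|X|\le\Lambda+\ell\le3\Lambda/2$. The game contributes the expectation of
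$$\Phi+\Big(|X|-\frac{X^2}{2\Lambda}\Big)$$
to $\mathbb E\mathcal G$. The bracket is nonnegative. If some block was inactive, the bracket is at least $3\Lambda/8\ge Ja/2$, which supplies $a/2$ for every inactive block. Summing over games, and using that at most $R$ blocks contain a round, we get
$$\mathbb E\mathcal G\ge a\Big(\frac{nJ}2-4R\Big)\ge\frac{anJ}4=\frac{n\ell\sqrt J}{32}\ge\frac T{64\sqrt J}.$$
This is at least $cT\min\{1,\sqrt{S/R}\}$. $\square$

### D.3 Proof of Corollary 5.2

*Lower bounds.* Theorem 5.1 gives the terms involving $\varepsilon$, since $\bar\varepsilon\ge\varepsilon/(H+1)$.

For the other terms, take identical agents with a fixed initial state. The first action pulls one of two Bernoulli arms, whose outcome leads to the sink or to an absorbing state with reward $1$. A single bandit learner with $MT$ pulls can simulate any protocol. Its expected regret is at least $c\sqrt{MT}$ for some pair of arms (Auer et al., 2002), so the federated regret is at least $cH\sqrt{T/M}$. With deterministic arms in an unknown order, the first episode alone costs $cH$. The largest of these lower bounds is at least a constant times their sum.

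*Upper bounds.* Theorem 4.2 covers the oblivious and adaptive cases. In the latter, $\varepsilon\sqrt T\le\varepsilon T/\sqrt R$ because $R\le T$.

For anticipating initial states, make every episode a survey, always use one fixed label, and end phases only at alarms. The policy is then determined by the past, so anticipating initial states are adaptive ones. Lemmas A.1, A.3, B.1 and B.2 apply with the same proofs. By (10), the expected regret is at most $CH\big(\rho T+HD\iota+\sqrt{HLD\iota T/M}\big)$. By Lemma A.3, capping the number of rounds at $R$ adds only $O(H)$. $\square$
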